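# Asymptotically Sharp Bounds on the Number of Equilibria of Biased tanh Networks over Regular Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov–Schmidt reduction classifies the onset of consensus in Hopfield and firing rate networks as a pitchfork, whose unfoldings have at most three equilibria. We ask how far past the bifurcation this count survives when the nodes receive arbitrary constant inputs. We treat tanh networks on undirected $k$-regular graphs, with the gain $\kappa$ normalized so that the pitchfork occurs at $\kappa=1$. The answer is governed by the harmonic numbers $H_N$. If $H_{N-1}<\kappa<H_N$ and the non-Perron eigenvalues are in modulus a sufficiently small fraction of $k$, depending on $\kappa$, then the largest possible number of equilibria is $2N-1$, and that of stable equilibria is $N$. On sparse graphs this law eventually fails. For large $k$, and graphs whose non-Perron eigenvalues have modulus at most $3\sqrt k$, the count first becomes unbounded in the network size at gain $\log\log k-\log\log\log\log k+\gamma-\log 2+o(1)$, where $\gamma$ is Euler's constant. On the same graphs the reduction to one scalar equation remains globally valid up to gain of order $\sqrt k$.

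## I. Introduction

Multistability allows a network to store a memory or commit to a decision. In models of opinion formation it first appears through a pitchfork bifurcation, and small inputs act on this bifurcation as unfolding parameters [3]–[5]. The analysis has two steps: the equilibrium equations are reduced to a scalar equation, and that equation is identified with a cubic normal form. Both steps are local.

Gupta, Banavar and Bizyaeva [1], [2] bound the region of validity of the first step. Their general models include a bias, which is set to zero in their application to regular graphs. In this paper we restore the bias and study the second step. *While the reduction is valid, how many equilibria can the reduced equation have under the worst input?* We consider

$$\dot x=-dx+uA\tanh x+b\qquad\text{and}\qquad \dot x=-dx+\tanh(uAx+b),\tag{1}$$

where $d,u>0$, $b\in\mathbb R^n$, and $A$ is the adjacency matrix of a simple undirected $k$-regular graph. Put $\kappa=uk/d$ and $\lambda=\max\{|\lambda_2(A)|,|\lambda_n(A)|\}/k$.

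We show that, as $\lambda\to0$, an $(N+1)$-st stable equilibrium becomes possible at $\kappa=H_N=1+\frac12+\dots+\frac1N$. The pitchfork count therefore ends at $\kappa=3/2$, although the reduction holds up to gain of order $1/\lambda$. For large fixed degree and $\lambda\le3/\sqrt k$, we also locate the gain at which no bound independent of $n$ survives, with an error that vanishes as $k\to\infty$.

Earlier work obtains additional equilibria by other means. Fontan and Altafini [6] relate them, in the unbiased model, to a second eigenvalue becoming critical, and Boudourides [7] uses weakly coupled blocks. Avram [8] obtains arbitrarily many by designing the activation function, and notes that the counts for a prescribed sigmoid are open in his class of models. Here the activation is fixed, and at most one eigenvalue is ever unstable.

Our limiting scalar equation is that of the random-field Curie–Weiss model. There the value $3/2$ is known as Aharony's tricritical point for two-valued fields [9], and a fourth-order point is known for three-valued fields [10]. We know of no earlier sharp count over all field distributions. The use of Gaussian quadrature to produce degenerate mean-field critical points goes back to Ellis and Newman [11], who vary the single-spin law.

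The paper is organized as follows. Section II introduces notation and the global reduction. Section III solves the problem for all-to-all coupling. Section IV proves the network bounds, and Section V applies them to consensus bifurcations. Section VI gives a brief discussion.

## II. Background

### A. Notations and Preliminaries

Logarithms are natural, and $H_0=0$. Products, functions and inequalities of vectors are entrywise. Scalars are identified with constant vectors, and $1_U$ is the indicator of a subset $U$ of the vertex set $\mathcal V$.

For a positive probability vector $\pi$ we write $\pi(x)=\sum_i\pi_ix_i$, $\|x\|_{q,\pi}=\pi(|x|^q)^{1/q}$ and $\Pi_\pi x=\pi(x)\mathbf 1$. Induced operator norms carry the same subscripts. For uniform $\pi$ we write $\langle x\rangle$, $\|x\|_q$ and $\Pi$. We set $M=A/k$ and $E=M-\Pi$, so that $\|E\|_2=\lambda$.

A real function has *$L$ descents* if it takes the strict signs $+,-,\dots,+,-$ at some $2L$ increasing points.

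Let $\mathcal T_a$ be the set of plane rooted trees with $a$ leaves in which every internal vertex has at least two children. Their generating function is the least nonnegative solution of $F=z+F^2/(1-F)$. Since $F=1/4$ is a solution at $z=1/6$, we have $|\mathcal T_a|\le6^a$.

**Lemma 1.** *Let $T$ be a stochastic matrix, reversible for $\pi$, with $\|T-\Pi_\pi\|_{2,\pi}\le\delta\le1$. If $p\ge2$ and $p/(p-1)\le q\le p$, then $\|T-\Pi_\pi\|_{q,\pi}\le2\delta^{2/p}$.*

*Proof.* The norm is at most $2$ for $q=1$ and $q=\infty$. Apply the Riesz–Thorin theorem. ∎

**Lemma 2.** *Let $\tau_j=\tanh^{(j)}/j!$ and $t=\tanh\beta$. For $j\ge1$ we have $\tau_j(\beta)=(1-t^2)Q_j(t)$, where $Q_j$ is a polynomial of degree $j-1$ and $|Q_j|\le1$ on $[-1,1]$. Moreover, $t^{i-1}$ is a combination of $Q_1,\dots,Q_i$ whose coefficients have absolute sum at most $2^{i-1}$.*

*Proof.* The addition formula for tanh gives $\sum_jQ_j(t)(\operatorname{artanh}z)^j=z/(1+tz)$. Compare coefficients of $z^i$, noting that $\operatorname{artanh}z$ is dominated coefficientwise by $z/(1-z)$. This gives the degree and the last claim. From $\tanh'=1-\tanh^2$ we get $(j+1)\tau_{j+1}=-\sum_{i=0}^j\tau_i\tau_{j-i}$ for $j\ge1$. Hence $|\tau_j|\le\tau_1$ by induction. ∎

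Let $P_N$ be the Legendre polynomials, which satisfy $(N+1)P_{N+1}=(2N+1)tP_N-NP_{N-1}$. By this recurrence, the coefficients of $P_N$ have absolute sum at most $3^N$. The Gauss–Legendre rule [12] places weights $\omega_c>0$ at the $N$ zeros $t_c\in(-1,1)$ of $P_N$, and computes $\frac12\int_{-1}^1$ exactly on polynomials of degree at most $2N-1$. Let $\nu_N$ be the measure with mass $\omega_c/(1-t_c^2)$ at $\operatorname{artanh}t_c$.

**Lemma 3.** *For $N\ge1$,*

$$\nu_N(\mathbb R)=\frac12\int_{-1}^1\frac{1-P_N^2}{1-t^2}\,dt=H_N,\qquad \int\tau_a\,d\nu_N=\delta_{a1}\quad(1\le a\le2N).\tag{2}$$

*Proof.* The first equality is exactness of the rule. By symmetry, the middle expression equals $\frac12\int(1-P_N^2)/(1-t)$. Since $P_N$ is orthogonal to $(1-P_N)/(1-t)$, it also equals $I_N:=\frac12\int(1-P_N)/(1-t)$. The recurrence gives $(N+1)(I_{N+1}-I_N)=N(I_N-I_{N-1})$, with $I_0=0$ and $I_1=1$. So $I_N=H_N$. Finally, $\int\tau_a\,d\nu_N=\frac12\int_{-1}^1Q_a\,dt=\frac12\int_{\mathbb R}\tau_a\,d\beta=\delta_{a1}$. ∎

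### B. Global Lyapunov–Schmidt Reduction

Rescale $b$ in the first model of (1), and use the variable $uAx+b$ in the second. The equilibria of either model then correspond bijectively to the zeros of

$$R(x)=-x+\kappa M\tanh x+b .$$

With $D=\operatorname{diag}(\operatorname{sech}^2x)$, both Jacobians are similar to $d(-I+\kappa D^{1/2}MD^{1/2})$. We call an equilibrium *stable* if this matrix is negative definite.

Let $\mathcal N(G,\kappa)$ and $\mathcal S(G,\kappa)$ be the suprema, over $b\in\mathbb R^n$, of the numbers of equilibria and of stable equilibria on the graph $G$. They are the same for the two models. For $\kappa<1$ both equal $1$, by contraction.

The following is a standard global form of the reduction; compare [13].

**Lemma 4.** *Let $\kappa\lambda\le1/2$. For each $m\in\mathbb R$ the equation $X=m+b+\kappa E\tanh X$ has a unique solution $X(m)$, which is smooth in $m$. Put $g(m)=\kappa\langle\tanh X(m)\rangle-m$. Then:*

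1. *$X$ maps the zeros of $g$ bijectively onto the equilibria.*
2. *The function $f(m)=\langle\tanh X(m)\rangle-\langle\tanh(m+b)\rangle$ satisfies $|f|\le\kappa\lambda$.*
3. *For every $x$, $\ |g(\langle x-b\rangle)-\langle R(x)\rangle|\le2\kappa\|R(x)-\langle R(x)\rangle\|_2$.*
4. *$\mathcal N\ge2\mathcal S-1$. If $g$ has $L$ descents for some $b$, then $\mathcal S\ge L$.*

*Proof.* The equation is a $\frac12$-contraction in $\|\cdot\|_2$, and smoothness follows from the implicit function theorem. We have $R(X(m))=g(m)\mathbf 1$, $\langle X(m)-b\rangle=m$ and $\|X(m)-m-b\|_2\le\kappa\lambda$. Any $x$ solves the equation for $m=\langle x-b\rangle$ up to the error $R-\langle R\rangle$, so $\|x-X(m)\|_2\le2\|R-\langle R\rangle\|_2$. Also $\langle R(x)\rangle=\kappa\langle\tanh x\rangle-m$. These facts give 1–3.

The matrix $Z=D^{-1}-\kappa E$ is positive definite, and differentiation gives $g'=\kappa\langle Z^{-1}\mathbf 1\rangle-1$. An equilibrium is stable exactly when $Z-\kappa\Pi$ is positive definite, that is, when $g'<0$. Between two such zeros of $g$ lies another zero.

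Adding a scalar $b_0$ to $b$ replaces $g(m)$ by $g(m+b_0)+b_0$. By Sard's theorem, an arbitrarily small $b_0$ makes all zeros simple. Each descent then contains a zero with negative derivative. ∎

## III. Sharp Bounds for All-to-All Coupling

When $E=0$ the reduced function is

$$g_\mu(m)=\kappa\int\tanh(m+\beta)\,d\mu(\beta)-m,$$

where $\mu$ is the distribution of the inputs. We first construct a linear functional that bounds the number of its zeros.

**Lemma 5.** *Let $m_1<\dots<m_{2N}$. There is a real functional $\Lambda F=\sum_j\varrho_jF(m_j)$ such that*

$$\Lambda1=0,\qquad\Lambda(\mathrm{id})>H_N,\qquad\Lambda\tanh(\cdot+\beta)\le1\quad\text{for all }\beta\in\mathbb R.\tag{3}$$

*For an absolute constant $C$ and every smooth $F$,*

$$|\Lambda F|\le C^N(1+m_{2N}-m_1)\max_{0\le a\le2N+1}\ \sup|F^{(a)}|/a!.\tag{4}$$

*Proof.* Translate so that $\sum m_j=0$. Strict convexity of $\log\cosh$ gives

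$$\prod_j\cosh(\beta+m_j)>\cosh^{2N}\beta\qquad(\beta\in\mathbb R).\tag{5}$$

Define

$$\Phi(z)=P_N(\coth z)^2\prod_{j=1}^{2N}\frac{\sinh z}{\sinh(z-m_j)}.$$

This function is $i\pi$-periodic and tends to $1$ as $\operatorname{Re}z\to\pm\infty$. Modulo $i\pi$, its only singularities are at most simple poles at the $m_j$. Let $\varrho_j$ be the residues. Liouville's theorem and the two limits give

$$\Phi(z)=1+\sum_j\varrho_j\coth(z-m_j),\qquad\sum_j\varrho_j=0.$$

At $z=-\beta+i\pi/2$ this reads

$$\Lambda\tanh(\cdot+\beta)=1-P_N(\tanh\beta)^2\prod_j\frac{\cosh\beta}{\cosh(\beta+m_j)}\le1.$$

Since $m=\frac12\int(\tanh(m+\beta)-\tanh\beta)\,d\beta$, equations (5) and (2) give

$$\Lambda(\mathrm{id})=\frac12\int\Lambda\tanh(\cdot+\beta)\,d\beta>\frac12\int\bigl(1-P_N(\tanh\beta)^2\bigr)\,d\beta=H_N.$$

For (4) we use an almost analytic extension, as in the Helffer–Sjöstrand calculus [14]. Let $\mathcal R=[m_1-1,m_{2N}+1]\times[-1,1]$. For $z=x+iy$ we have

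$$|\sinh z|,\ |\cosh z|\le\cosh x,\qquad|\sinh z|\ge\max\{|\sin y|,|\tanh x|\}\cosh x.$$

Together with (5), these give $|\Phi|\le(6/|y|)^{2N}$ in $\mathcal R$ and $|\Phi|\le6^{2N}$ on $\partial\mathcal R$.

Put $\tilde F(z)=\sum_{a\le2N}F^{(a)}(x)(iy)^a/a!$, so that $\bar\partial\tilde F=\frac12F^{(2N+1)}(x)(iy)^{2N}/(2N)!$. Then (4) follows from the Cauchy–Pompeiu formula

$$\Lambda F=\frac1{2\pi i}\oint_{\partial\mathcal R}\tilde F\Phi\,dz-\frac1\pi\iint_{\mathcal R}\Phi\,\bar\partial\tilde F\,dx\,dy.\qquad∎$$

**Theorem 1.** *Let $N\ge1$ and $\kappa>0$. If $\kappa\le H_N$, then $g_\mu$ has at most $2N-1$ zeros for every probability measure $\mu$. If $\kappa>H_N$, then for some finitely supported $\mu$ it has $N+1$ descents, and hence at least $2N+1$ zeros.*

*Proof.* If $g_\mu$ has $2N$ zeros, the corresponding functional gives $H_N<\Lambda(\mathrm{id})=\kappa\int\Lambda\tanh(\cdot+\beta)\,d\mu\le\kappa$.

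Now let $\kappa>H_N$. Choose $\vartheta\in(0,1)$ such that $\nu=(1-\vartheta)\nu_N+\vartheta\nu_{2N}$ has mass less than $\kappa$. By (2), the derivatives of $\int\tanh(m+\beta)\,d\nu-m$ of orders $1,\dots,2N$ vanish at $0$. By Lemma 2, the matrix of values of $\tau_1,\dots,\tau_{2N}$ at the atoms of $\nu_{2N}$ is invertible.

Let $\psi$ be the polynomial of degree $2N$ with $\psi(j)=(-1)^j$ for $0\le j\le2N$. For small $h>0$, we can change the masses of these atoms by $O(h^{1/2})$ and choose $b_0$ so that, for the new measure $\nu'$,

$$F(m)=b_0+\int\tanh(m+\beta)\,d\nu'-m=h^{2N+1/2}\psi(m/h)+O(|m|^{2N+1})$$

uniformly in $h$. For small $h$, the measure $\nu'$ is positive with mass less than $\kappa$, and $F(jh)$ has sign $(-1)^j$ for $0\le j\le 2N$. Since $F(+\infty)=-\infty$, the function $F$ has $N+1$ descents.

The descents persist when we add $(\kappa-\nu'(\mathbb R))(\tanh(m+\beta_0)-1)$ with $\beta_0$ large, which makes the total mass $\kappa$. Translating both $m$ and the measure removes the additive constant. ∎

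## IV. Main Results: Network Bounds

### A. A Bound Independent of the Network Size

To apply Lemma 5 on a graph, we need derivatives of the error $f$ of Lemma 4.

**Lemma 6.** *Let $\kappa\ge1$, and let $p\ge1$ be an integer with $(4\kappa)^{p+1}\lambda^2\le1$. For every $b$ and $0\le a\le p$,*

$$\sup|f^{(a)}|/a!\le2e^{36p}(\kappa\lambda)^{1-a/p}.$$

*Proof.* The hypothesis gives $\kappa\lambda\le1/4$. By Lemma 1, $\|\kappa E\|_q\le1/2$ for $(p+1)/p\le q\le p+1$. Let $x_a$ and $y_a$ be the Taylor coefficients of $X$ and $\tanh X$ at a given $m$. For $a\ge1$,

$$x_a=\delta_{a1}+\kappa Ey_a,\qquad y_a=\tau_1(X)x_a+z_a,\qquad z_a=\sum_{j\ge2}\tau_j(X)\!\!\sum_{a_1+\dots+a_j=a}\!\!x_{a_1}\cdots x_{a_j},$$

where all $a_i\ge1$. Measure vectors of index $a\le p$ in the norm $\|\cdot\|_{(p+1)/a}$. Then $\|x_1\|\le2$, and $\|x_a\|\le\|z_a\|$ for $a\ge2$. Hölder's inequality and induction bound both $\|x_a\|$ and $\|z_a\|$ by $2^a|\mathcal T_a|\le12^a$. Hence

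$$\sup|f^{(p)}|\le(2\cdot12^p+1)\,p!\le(36p)^p.$$

Kolmogorov's inequality [15] states that $\sup|f^{(a)}|\le\frac\pi2(\sup|f|)^{1-a/p}(\sup|f^{(p)}|)^{a/p}$ on $\mathbb R$. The claim follows from $|f|\le\kappa\lambda$ and $(36p)^a/a!\le e^{36p}$. ∎

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge1$, and let $N\ge1$ and $p\ge2N+2$ be integers. If*

$$(4\kappa)^{p+1}\lambda^2\le1\qquad\text{and}\qquad\kappa+C_0^{\,p}\kappa^3\lambda^{1-(2N+1)/p}\le H_N,$$

*then $\mathcal N(G,\kappa)\le2N-1$.*

*Proof.* Suppose $g$ has $2N$ zeros. They lie in $[-\kappa,\kappa]$, and (3) gives

$$H_N<\Lambda(\mathrm{id})=\kappa\Lambda\langle\tanh X\rangle\le\kappa+\kappa|\Lambda f|.$$

By (4) and Lemma 6, this contradicts the second hypothesis when $C_0$ is large enough. ∎

### B. Expansion at a Singular Equilibrium

Lemma 6 controls only finitely many derivatives, and on sparse graphs this limitation is real. The idea is as follows. An unsaturated ball of radius $j$ uses about $k^j$ nodes and amplifies a signal by about $\kappa^j$ at its centre. It therefore contributes about $\kappa^{j(r+1)}/n$ to the coefficient of order $r$ of the reduced equation. When $\kappa^{r+1}>k$, a negligible fraction of the nodes can reverse the sign of that coefficient. If the lower coefficients vanish, which takes gain about $H_{r/2}$, each reversal creates a new zero at a smaller scale. This use of nested scales resembles Bautin's construction of small limit cycles [16].

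Balancing the two requirements leads us to define

$$s=\frac{\log k}{\log\log\log k},\qquad\kappa_*(k)=\log\frac s2+\gamma .$$

**Assumption 1.** *The number $\varepsilon>0$ is fixed, $k$ is sufficiently large in terms of $\varepsilon$, $\lambda\le3/\sqrt k$, and $\kappa_*+\varepsilon\le\kappa\le k^{1/20}$.*

This assumption is in force in Lemmas 7–12. Let $N$ be the least even integer with $N\ge e^{\varepsilon/2}s/2$, and let $r=2N$. Since $H_N=\log N+\gamma+o(1)$,

$$H_N+1/N<\kappa,\qquad(\kappa/2)^{r+1}\ge2k,\qquad r=o(\log k).\tag{6}$$

From now on, $C$ denotes positive constants depending only on $\varepsilon,k,\kappa$. In particular, they do not depend on $n$ or on the graph.

Call a vector $w$ *admissible* if $0<w\le v:=\kappa Mw$. Given such a $w$, choose $x^0$ with $\operatorname{sech}^2x^0=w/v$; the signs of its entries are free. For the input $b=x^0-\kappa M\tanh x^0$, the point $x^0$ is a singular equilibrium with null vector $v$. Define

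$$\pi_i=\frac{w_iv_i}{n\langle wv\rangle},\qquad Ty=\frac{\kappa M(wy)}v,\qquad K=\sum_{i\ge1}(T^i-\Pi_\pi).$$

**Lemma 7.** *We have $\|K\|_{2,\pi}\le2\kappa\lambda$. For $1<q<\infty$, the norm $\|K\|_{q,\pi}$ is bounded in terms of $q$ alone. If $4r/(4r-1)\le q\le4r$, then $\|T^i-\Pi_\pi\|_{q,\pi}\le2\cdot3^{-i}$ and $\|K\|_{q,\pi}\le1$.*

*Proof.* The matrix $T$ is stochastic and reversible for $\pi$. It is similar to $\kappa D^{1/2}\Pi D^{1/2}+\kappa D^{1/2}ED^{1/2}$, where $D=\operatorname{diag}(w/v)$. The first summand has rank one, so all eigenvalues but one lie in $[-\kappa\lambda,\kappa\lambda]$. The remaining eigenvalue is $1$.

Thus $\|T^i-\Pi_\pi\|_{2,\pi}\le(\kappa\lambda)^i$. Apply Lemma 1, noting that $(\kappa\lambda)^{1/(2r)}\le1/3$ by (6). ∎

For $U\subseteq\mathcal V$, put $\phi_j=Q_j(\tanh x^0)\,v^{j-1}1_U$ and $\eta_1=\mathbf 1$. For $2\le a\le r$ define

$$\zeta_a=\sum_{j\ge2}\phi_j\!\!\sum_{a_1+\dots+a_j=a}\!\!\eta_{a_1}\cdots\eta_{a_j},\qquad\eta_a=K\zeta_a,\qquad J_a(U)=\pi(\zeta_a).$$

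The $J_a(U)$ are the coefficients of a reduced equation in which the nonlinearity is retained only on $U$.

Expanding the recursion gives $J_a(U)=\sum_{\mathsf t\in\mathcal T_a}W_{\mathsf t}$, where $W_{\mathsf t}$ is evaluated as follows. Each leaf carries $\mathbf 1$. A vertex with $j$ children multiplies their vectors together with $\phi_j$ and then applies $K$. The root applies $\pi$ in place of $K$. We call the tree with one internal vertex the *star*.

**Lemma 8.** *For $U'\subseteq U$ and $2\le a\le r$,*

$$|J_a(U)-J_a(U')|\le a6^a\,\pi(v^{a-1}1_{U\setminus U'})^{\frac1{a-1}}\,\pi(v^{a-1}1_U)^{\frac{a-2}{a-1}}.$$

*Proof.* Over the internal vertices of a subtree with $a'$ leaves we have $\sum(j-1)=a'-1$. Measure the output of that subtree with exponent $(a-1)/(a'-1)$. Every $K$ then acts with an exponent in $[\frac{a-1}{a-2},a-1]$, where its norm is at most $1$. Hölder's inequality gives

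$$|W_{\mathsf t}|\le\prod\|\phi_j\|_{(a-1)/(j-1),\pi},\tag{7}$$

with the product over internal vertices. This holds for arbitrary vectors placed at those vertices. Now replace $U$ by $U'$ one vertex at a time, and use $|Q_j|\le1$. ∎

**Lemma 9.** *There are $\alpha,\delta_0,c_0>0$, depending only on $k$ and $r$, with $\operatorname{sech}^2\alpha\ge1-1/k$, such that the following holds. If $\sigma\in\{\pm1\}$, $x^0=\sigma\alpha$ on $B$, and $\pi(1_B)\le\delta_0$, then*

$$\sigma J_r(B)\ge c_0\,\pi(v^{r-1}1_B).$$

*Proof.* Put $\mathfrak m=\pi(v^{r-1}1_B)$. Write $W_{\mathsf t}=\widehat W_{\mathsf t}\prod Q_j(\tanh\sigma\alpha)$, where $\widehat W_{\mathsf t}$ uses $v^{j-1}1_B$ in place of $\phi_j$. The star has $\widehat W_{\mathsf t}=\mathfrak m$, and every tree has $|\widehat W_{\mathsf t}|\le\mathfrak m$ by (7).

In $\widehat W_{\mathsf t}$, each $K$ is followed by multiplication by $1_B$. In the norms used for (7), the operator $1_BK$ differs from the nonnegative matrix $1_B\sum_{i=1}^{i_0}T^i$ by at most $\chi=3^{-i_0}+i_0\delta_0^{1/r}$. Hence

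$$\widehat W_{\mathsf t}\ge-\bigl((1+\chi)^r-1\bigr)\mathfrak m .$$

For odd $j$ we have $Q_j(\tanh\sigma\alpha)=\tau_j(0)+O(\alpha^2)$, and $\tau_j(0)$ has strict sign $(-1)^{(j-1)/2}$. For even $j$ we have $Q_j(\tanh\sigma\alpha)=(j+1)\tau_{j+1}(0)\sigma\alpha+O(\alpha^3)$.

Since $\sum(j-1)=r-1$ is odd, each tree has an odd number of vertices with even $j$. If there is exactly one, the leading term of the product has sign $(-1)^{r/2}\sigma=\sigma$. Otherwise the product is $O(\alpha^3)$. So $\sigma\prod Q_j=c_{\mathsf t}\alpha+O(\alpha^3)$, with $c_{\mathsf t}\ge0$ and $c_{\rm star}>0$. For $\chi\le1$ we obtain

$$\sigma J_r(B)\ge\alpha\mathfrak m\bigl(c_{\rm star}-O(\alpha^2)-O(\chi)\bigr),$$

with implied constants depending only on $r$. Choose $\alpha$ small, then $i_0$ large, then $\delta_0$ small. ∎

The next lemma converts these coefficients into signs of the true reduced function $g$.

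**Lemma 10.** *Suppose $\|v-1\|_2\le1/(10\kappa)$, $w\ge\underline w>0$, and $v\le\bar v$ on $U$. Let $m_0=\langle x^0-b\rangle$, $0<h\le1$ and $\Gamma=\sum_{a=2}^rJ_a(U)h^a$. Then there is an $m$ with*

$$|m-m_0-h\langle v\rangle|\le C'h^2,\qquad|g(m)-\Gamma|\le\tfrac12|\Gamma|+C'\bigl(h^{r+1}+\|v1_{U^c}\|_4\bigr),$$

*where $C'$ depends only on $\kappa,r,\underline w,\bar v$.*

*Proof.* Since $\langle wv\rangle\le\langle v^2\rangle\le2$, we have $\pi_i\ge\underline w^2/(2n)$. By Lemma 7 and induction, $\|\eta_a\|_q$ is therefore bounded in terms of $q,r,\underline w,\bar v$ for every $q<\infty$.

Put $\eta=\sum_{a=1}^rh^a\eta_a$, $\zeta=\sum_{a=2}^rh^a\zeta_a$, $x=x^0+v\eta$ and $m=\langle x-b\rangle$. The first estimate follows at once. Define the vector $\mathsf e$ by

$$\tanh x-\tanh x^0=w(\eta+\zeta)+\mathsf e.$$

On $U$, Taylor's formula writes the left side as $w(\eta+\sum_{j=2}^r\phi_j\eta^j)$, with an error of at most $|v\eta|^{r+1}$. This agrees with $w(\eta+\zeta)$ through order $h^r$. Off $U$ we have $\zeta=0$ and $|\mathsf e|\le2v|\eta|$. Thus $\|\mathsf e\|_2\le C'(h^{r+1}+\|v1_{U^c}\|_4)$.

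Because $(I-T)K=T-\Pi_\pi$,

$$R(x)=v\bigl(T(\eta+\zeta)-\eta\bigr)+\kappa M\mathsf e=\Gamma v+\kappa M\mathsf e .$$

Part 3 of Lemma 4 now gives $|g(m)-\Gamma|\le3\kappa|\Gamma|\,\|v-1\|_2+3\kappa^2\|\mathsf e\|_2$. ∎

### C. Construction of the Input

We build $w$ from a background, which tunes $J_2,\dots,J_{r-1}$, and sparse amplifiers, which control $J_r$. The tuning parameter $\theta=(\theta_2,\dots,\theta_{r-1})$ ranges over the cube $\Omega=[-k^{-1/5},k^{-1/5}]^{r-2}$. We set $\theta_0=\theta_1=0$.

The symbol $\approx$ denotes entrywise equality up to $k^{-2/5+o(1)}$ as $k\to\infty$, uniformly in $\kappa$, $G$ and $\theta$. By (6), factors $e^{O(r)}$ are absorbed into $k^{o(1)}$.

**Lemma 11.** *There is a continuous map $\hat\beta:\Omega\to\mathbb R^n$ with $k^{-o(1)}\le|\hat\beta|\le C$ and*

$$\kappa M\tau_a(\hat\beta)\approx\delta_{a1}+\theta_a\qquad(1\le a\le r-1).\tag{8}$$

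*Proof.* Let $\nu=(1-\frac1N)\nu_N+\frac1N\nu_{2N}$, listing the atoms of the two summands separately. Its mass is less than $H_N+1/N<\kappa$. For even $i$ we have $|P_i(0)|\ge2^{-i}$, and $|P_i(t)-P_i(0)|\le3^i|t|$ on $[-1,1]$. So all nodes satisfy $|t_c|\ge6^{-r}$.

Let $\Theta$ be the polynomial of degree less than $r$ with

$$\int_{-1}^1Q_{a+1}\Theta\,dt=\frac{r\theta_a}{a+1}\qquad(0\le a\le r-1).$$

By Lemma 2, its moments of order less than $r$ are at most $e^{O(r)}k^{-1/5}$ in modulus. The same then holds for its Legendre coefficients and for its supremum on $[-1,1]$.

Move each atom of $\nu_{2N}$ by $\Theta(t_c)$. By exactness of the quadrature, the first-order change in $\int\tau_a\,d\nu$ is

$$\frac{a+1}N\sum_c\omega_cQ_{a+1}(t_c)\Theta(t_c)=\theta_a.$$

The second-order remainder is $\approx0$. Place the missing mass $\kappa-\nu(\mathbb R)$ at $\log k$, where $|\tau_a|\le4k^{-2}$. The resulting measure has mass $\kappa$, and its integral of $\tau_a$ is $\approx\delta_{a1}+\theta_a$. The masses of its $3N+1$ atoms do not depend on $\theta$.

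Assign an atom to each vertex independently, with probability proportional to its mass. Call a vertex bad if the frequency of some atom among its neighbours deviates from its probability by more than $k^{-9/20}$. By Hoeffding's inequality this has probability at most $p_0=(6N+2)e^{-2k^{1/10}}$. Each such event is mutually independent of all but at most $k^2$ others, and $ep_0(k^2+1)\le1$. By the Lovász local lemma [17], some assignment has no bad vertex. Fix one, and let $\hat\beta_i(\theta)$ be the position of the atom assigned to $i$. ∎

Put $w^*=\operatorname{sech}^2\hat\beta$ and $v^*=\kappa Mw^*$. Then

$$1/C\le w^*\le1,\qquad v^*\approx1,\qquad1-w^*/v^*\approx\tanh^2\hat\beta\ge k^{-o(1)}.\tag{9}$$

In particular $w^*\le\kappa'Mw^*$, where $\kappa'=\kappa\operatorname{sech}^2\alpha\ge\kappa/2$.

For a set $B$ with $|B|\le n/(4\kappa)$, define $w$ by

$$w=\kappa'Mw\ \text{ on }B,\qquad w=w^*\ \text{ off }B.\tag{10}$$

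The principal submatrix $\kappa'M_{BB}$ has spectral norm at most $\kappa(\lambda+|B|/n)\le1/2$. So (10) has a unique solution, given on $B$ by $w-w^*=(I-\kappa'M_{BB})^{-1}(\kappa'Mw^*-w^*)|_B$. The Neumann series shows that

$$w\ge w^*,\qquad\sum_i(w_i-w_i^*)^2\le16|B|.\tag{11}$$

Consequently $w$ is admissible, $v\ge v^*\ge1/2$, and $w/v=\operatorname{sech}^2\alpha$ on $B$. Write $B^+$ for $B$ together with its neighbours. Off $B^+$ we have $v=v^*$.

**Lemma 12.** *There is a constant $C_1=C_1(\varepsilon,k,\kappa)$ with the following property. Let $Y_1,\dots,Y_L\ge1$, let $j_1<\dots<j_L$ be positive integers, and put $\delta_\ell=C_1Y_\ell2^{-j_\ell}$. Suppose that $\sum_\ell j_\ell\delta_\ell\le1/(4\kappa)$, and that $n$ is sufficiently large in terms of these data. Then there are sets $B_1,\dots,B_L$, with the $B_\ell^+$ disjoint, such that for $B=\bigcup B_\ell$ and every $\theta\in\Omega$,*

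$$|B_\ell^+|\le\delta_\ell n,\qquad Y_\ell\le\langle v^{r+1}1_{B_\ell}\rangle\le\langle v^{r+1}1_{B_\ell^+}\rangle\le CY_\ell,\qquad v\le Ck^{j_\ell}\ \text{ on }B_\ell^+.$$

*Proof.* We build $B_L,\dots,B_1$ in this order, from pieces at mutual distance at least $3$. Problem (10) then decouples over the pieces.

Suppose we are building $B_\ell$, and put $j=j_\ell$. Let $F$ be the set of vertices within distance $2$ of existing pieces. We will maintain $|F|\le n\sum_{\ell'\ge\ell}\delta_{\ell'}$, which gives $j|F|/n\le1/2$.

A simple random walk from a uniform vertex avoids $F$ at times $0,\dots,j-1$ with probability at least $1/2$. So does the walk from some particular vertex $o$. Take as the new piece the vertices outside $F$ within distance $j-1$ of $o$. It has at most $k^j$ vertices. Iterating (10) $j$ times gives

$$v_o\ge w_o\ge\tfrac12(\kappa/2)^j\min w^*.$$

By (6), the piece adds at least $(2k)^j/(Cn)$ to $\langle v^{r+1}1_{B_\ell}\rangle$, for every $\theta$. Applying (11) to the piece alone gives $v\le Ck^j$ on it and on its neighbours. So it adds at most $1$ when $n$ is large.

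Stop as soon as $\min_\theta\langle v^{r+1}1_{B_\ell}\rangle\ge Y_\ell$. At most $CY_\ell n(2k)^{-j}$ pieces are used, and each enlarges $F$ by at most $k^{j+3}$ vertices. For $C_1$ large, this maintains the bound on $F$ and gives the bound on $|B_\ell^+|$.

On $B$, the vectors $w$ and $v$ are nonnegative linear functions of $w^*|_{B^c}$. By (9), they vary with $\theta$ by at most a factor $C$. Hence $\langle v^{r+1}1_{B_\ell}\rangle\le CY_\ell$ for every $\theta$. Finally, $v\le\kappa M(v1_{B_\ell})+\kappa$ on $B_\ell^+$, and $\|M\|_{r+1}=1$. This extends the bound to $B_\ell^+$. ∎

### D. The Threshold for Unbounded Multistability

We can now prove matching bounds on the two sides of $\kappa_*$.

**Theorem 3.** *For every $\varepsilon>0$ there is a $k_0$ such that the following holds for every $k\ge k_0$ and every $k$-regular graph $G$ with $\lambda\le3/\sqrt k$.*

1. *If $0<\kappa\le\kappa_*(k)-\varepsilon$, then $\mathcal N(G,\kappa)\le\log k/\log\log\log k$.*
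2. *If $\kappa_*(k)+\varepsilon\le\kappa\le k^{1/20}$, then for every positive integer $L_0$ we have $\mathcal S(G,\kappa)\ge L_0$ whenever $n\ge n_0(\varepsilon,k,\kappa,L_0)$.*

*Proof of part 1.* We may assume $\kappa\ge1$. Apply Theorem 2 with $N=\lfloor e^{-\varepsilon/2}s/2\rfloor$ and $p=\lfloor e^{-\varepsilon/4}s\rfloor$. Since $\kappa\le\log\log k$,

$$(p+1)\log(4\kappa)\le(e^{-\varepsilon/4}+o(1))\log k\le\log(k/9),$$

which is the first hypothesis. The second holds because $H_N=\kappa_*-\varepsilon/2+o(1)$, while the error term is at most $k^{-(1-e^{-\varepsilon/4})/2+o(1)}$.

*Proof of part 2.* Let $N$ and $r$ be as in (6). Apply Lemma 12 with $L=2L_0$ and parameters $Y_\ell,j_\ell$ chosen below. Give $x^0$ the sign $(-1)^\ell$ on $B_\ell$, and the sign of $\hat\beta$ off $B$. These signs do not depend on $\theta$, so every $J_a(U)$ is continuous in $\theta$. Define

$$U_\ell=\mathcal V\setminus\bigcup_{\ell'>\ell}B_{\ell'}^+,\qquad\xi_\ell=Y_\ell\,\delta_\ell^{1/(r+1)},\qquad\bar\xi_\ell=\sum_{\ell'>\ell}\xi_{\ell'}.$$

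Hölder's inequality and $v\ge1/2$ give

$$\langle v^a1_{B_\ell^+}\rangle\le C\xi_\ell\qquad(0\le a\le r).\tag{12}$$

For fixed $Y_\ell$, both $\xi_\ell$ and $j_\ell\delta_\ell$ tend to $0$ as $j_\ell\to\infty$. We take the $j_\ell$ large enough that Lemma 12 applies and that $\bar\xi_0$ is as small as needed in terms of $\varepsilon,k,\kappa$. By (9) and (12) we then have

$$\|v-1\|_2\le\frac1{10\kappa},\qquad\kappa\langle wv\rangle\approx\kappa\langle w^*\rangle\approx1,\qquad\langle v^r\rangle\le C,\qquad\pi(1_{B_\ell})\le\delta_0.$$

Since $\pi(v^{a-1}1_U)\le C\langle v^{a+1}1_U\rangle$, Lemma 8 gives

$$|J_a(\mathcal V)-J_a(U_\ell)|\le C\bar\xi_\ell^{1/r}\qquad(2\le a\le r-1,\ \ 0\le\ell\le L).\tag{13}$$

*Step 1: the lower coefficients can be made to vanish.* On $U_0$ we have $w=w^*$ and $v=v^*\approx1$. By (9), $\tanh x^0\approx\tanh\hat\beta$ there, and $|\phi_j|\le2$. Markov's polynomial inequality gives $|Q_a'|\le r^2$ on $[-1,1]$. By (8), for $2\le a\le r-1$ the star contributes

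$$\pi(\phi_a)\approx\kappa\langle w^*Q_a(\tanh\hat\beta)\rangle=\kappa\langle\tau_a(\hat\beta)\rangle\approx\theta_a$$

to $J_a(U_0)$.

Every other tree has a non-root internal vertex whose children are all leaves. Its output satisfies $\|K\phi_j\|_{2,\pi}\le4\kappa\lambda$. Apply Hölder's inequality with exponent $2$ for this output and exponent $4r$ for each remaining $\phi_j$. Every remaining $K$ then acts with an exponent in $[4/3,4r]$, so $|W_{\mathsf t}|\le2^{r+1}\kappa\lambda$. Summing over at most $6^r$ trees and using (13), we obtain

$$J_a(\mathcal V)\approx\theta_a\qquad(2\le a\le r-1).$$

The continuous map $\theta\mapsto(\theta_a-J_a(\mathcal V))_a$ therefore sends $\Omega$ into itself. At a Brouwer fixed point,

$$J_2(\mathcal V)=\dots=J_{r-1}(\mathcal V)=0.\tag{14}$$

The remaining estimates are uniform in $\theta$, so this point can be selected after all the other parameters.

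*Step 2: the leading coefficients alternate.* Put $\Sigma_\ell=1+\sum_{\ell'<\ell}Y_{\ell'}$, and suppose $Y_\ell\ge\Sigma_\ell$. Since $w\le1$ on $B_\ell^+\setminus B_\ell$, Lemma 12 and (12) give

$$\pi(v^{r-1}1_{U_\ell\setminus B_\ell})\le C\Sigma_\ell,\qquad Y_\ell/C\le\pi(v^{r-1}1_{B_\ell})\le CY_\ell.$$

By Lemmas 8 and 9,

$$(-1)^\ell J_r(U_\ell)\ge Y_\ell/C-C\,\Sigma_\ell^{\frac1{r-1}}Y_\ell^{\frac{r-2}{r-1}}.$$

Fix $Y_1,\dots,Y_L$ successively so that the right side is at least $1$. This choice does not involve the $j_\ell$.

*Step 3: each scale gives a sign of $g$.* Apply Lemma 10 with $U=U_\ell$ and $h=h_\ell$, obtaining $\Gamma_\ell$ and a point $m_\ell$. Since $v\le Ck^{j_\ell}$ on $U_\ell$, the resulting constant $C'_\ell$ depends only on $\varepsilon,k,\kappa,j_\ell$. By (12)–(14) and Step 2,

$$(-1)^\ell\Gamma_\ell\ge h_\ell^r-C\bar\xi_\ell^{1/r},\qquad|g(m_\ell)-\Gamma_\ell|\le\tfrac12|\Gamma_\ell|+C'_\ell\bigl(h_\ell^{r+1}+\bar\xi_\ell^{1/4}\bigr).$$

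Choose the remaining parameters in the order $j_1,h_1,j_2,h_2,\dots$, with $h_0=1$. Given $j_\ell$, take $h_\ell\le h_{\ell-1}/4$ with $C'_\ell h_\ell\le1/10$. Then require the later radii to be so large that

$$C\bar\xi_\ell^{1/r}\le h_\ell^r/2,\qquad C'_\ell\,\bar\xi_\ell^{1/4}\le h_\ell^r/10.$$

None of these choices depends on $G$ or $n$. They give $(-1)^\ell g(m_\ell)>0$ and $h_\ell/2<m_\ell-m_0<2h_\ell$. Hence $m_L<\dots<m_1$, and $g$ has $L_0$ descents. Part 4 of Lemma 4 completes the proof. ∎

## V. Application to Consensus Bifurcations

We return to the consensus pitchfork of (1), which occurs at $u^\star=d/k$ when $b=0$. Recall that $\kappa=u/u^\star$.

**Corollary 1.** *Let $H_{N-1}<\kappa<H_N$. There is a $\lambda_0(\kappa)>0$ such that every regular graph with $\lambda\le\lambda_0(\kappa)$ satisfies*

$$\mathcal S(G,\kappa)=N,\qquad\mathcal N(G,\kappa)=2N-1.$$

*Proof.* The case $N=1$ is contraction. For $N\ge2$, Theorem 2 with $p=4N+2$ gives $\mathcal N\le2N-1$ for small $\lambda$.

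By Theorem 1, $g_\mu$ has $N$ descents for some finitely supported $\mu$. Since $\operatorname{tr}M=0$, we have $\lambda\ge1/(n-1)$. So as $\lambda\to0$ we can choose inputs $b$ whose empirical distributions tend to $\mu$. By part 2 of Lemma 4, $g$ then has $N$ descents. Part 4 gives both equalities. ∎

Thus, on sufficiently good expanders, the third, fourth and fifth stable equilibria become possible near $u/u^\star=3/2$, $11/6$ and $25/12$.

**Corollary 2.** *There is an absolute constant $C_2$ such that, on every regular graph, both models in (1) have at most three equilibria for every input whenever*

$$0<u\le\Bigl(\frac32-C_2\sqrt\lambda\Bigr)\frac dk .$$

*The constant $3/2$ cannot be increased.*

*Proof.* We may assume $\kappa\ge1$. For large $C_2$ the hypothesis then forces $6^{11}\lambda^2\le1$, and Theorem 2 applies with $N=2$ and $p=10$. Sharpness follows from Corollary 1 on complete graphs, where $\lambda=1/(n-1)$. ∎

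Finally we consider random regular graphs, the family sampled in [1].

**Corollary 3.** *Fix $\varepsilon>0$, $k\ge k_0(\varepsilon)$ and $\kappa>0$. Let $G_n$ be a uniformly random $k$-regular graph, with $n\to\infty$ and $nk$ even. With probability tending to one, the scalar reduction of Lemma 4 is valid for all inputs and all gains up to $\sqrt k/6$. If $\kappa\le\kappa_*(k)-\varepsilon$, then $\mathcal N(G_n,\kappa)\le\log k$ with probability tending to one. If $\kappa_*(k)+\varepsilon\le\kappa\le k^{1/20}$, then $\mathcal S(G_n,\kappa)\to\infty$ in probability.*

*Proof.* By Friedman's theorem [18], for fixed $k\ge3$ and $\delta>0$ we have $k\lambda\le2\sqrt{k-1}+\delta$ with probability tending to one. Apply Lemma 4 and Theorem 3. ∎

## VI. Discussion

For tanh networks with arbitrary inputs on near-Ramanujan graphs of large degree, the bifurcation analysis has three different ranges of validity. The equilibrium count of the cubic normal form holds up to gain $3/2+o(1)$. A count independent of the network size holds up to $\kappa_*(k)+o(1)$, which is asymptotic to $\log\log k$. The reduction itself holds at least up to gain of order $\sqrt k$.

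Theorem 1 is exact, whereas the graph thresholds are asymptotic, and we have not optimized $\lambda_0$, $k_0$ or $n_0$. The inputs constructed for Theorem 3 are finely tuned to the graph, and the resulting equilibria lie close together. Typical inputs may behave quite differently. Natural next questions are the growth rate of $\mathcal S(G,\kappa)$ in $n$ above $\kappa_*$, and the exact thresholds at small degree.
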